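# Squared Functional Systems without Separation Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and complete proof of Nesterov's theorem on the cone of sums of squares from a finite-dimensional space of real functions. The theorem represents this cone as a linear image of the positive semidefinite cone, shows that it is closed and pointed, and describes its relative interior and its dual. After the usual Gram identity, everything follows from choosing one basis inside the dual cone and one inside the primal cone. The proof uses no theorem of convex analysis, and it does not need the original assumption that the squared functions are linearly independent. It also covers squares with non-negative weights and, when coefficient vectors are unique, Hermitian squares.

## 1 Introduction

Semidefinite programming enters polynomial optimization through sums of squares. In order to use such a constraint in a conic problem, one needs a matrix description of the corresponding cone. One also needs to know that this cone is closed and pointed, and to describe its interior and its dual. For an arbitrary finite system of linearly independent functions, all of this is contained in the main theorem of Nesterov [6] (Theorem 1 of the 1998 preprint, Theorem 17.1 of the published version).

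The matrix description comes from the Gram matrix method of Choi, Lam and Reznick [2], and it takes only a few lines. The geometric statements are what require other tools. In the preprint [6], the two statements on non-empty interiors are obtained from conic duality. The formula for the relative interior is stated without proof. Closedness is inferred from the matrix description, which is not sufficient by itself: the image of the positive semidefinite $(2\times2)$-matrices under $Y\mapsto(Y^{(11)},Y^{(12)})$ is an open half-plane together with the origin.

The missing arguments are known in closely related settings. Blekherman, Smith and Velasco ([1], Lemma 2.1) get closedness from a compact convex set which generates the cone. Another standard proof bounds the traces of Gram matrices (see, for example, [11], Lemma 2.1). The interior is described in [2], Proposition 5.5. Chua, Plaumann, Sinn and Vinzant ([3], Lemma 1.5) prove this description by separation, and it is also a case of Theorem 6.6 in [10]. Papp and Alizadeh [7] extend the representation to general algebras.

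Our proof rests on the observation that the dual cone contains a basis of the whole space, formed by evaluations at finitely many points. This has three advantages.

- One choice of points shows that the cone is closed, that it is pointed, and that its dual has an interior point. The only estimate is that a square does not exceed a sum of squares containing it.
- Separation, the bipolar theorem, Carathéodory's theorem, the calculus of relative interiors and eigenvalue bounds are all avoided.
- Linear independence of the initial system is never used. This is helpful for weighted squares, since a weight can destroy independence.

The individual devices are not new. Bounding squared polynomials at interpolation nodes is the classical way to prove closedness for forms, a result usually credited to Robinson [9]. Values at nodes serve as coordinates for these cones in Löfberg and Parrilo [5] and in Papp and Yıldız [8]. The dual cone is computed as in [1]. Perturbing a positive definite Gram matrix is folklore (compare [3, 4]). What we contribute is an arrangement which yields the whole theorem with fewer tools and one hypothesis fewer. We claim no simplification of the Gram identity itself.

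Section 2.1 contains the complete proof. Sections 2.2 and 2.3 carry it over to weighted and Hermitian squares. In Section 3 we compare it with the earlier arguments.

Our notation is close to that of [6]. The standard inner product of vectors or matrices is $\langle\cdot,\cdot\rangle$. For a symmetric matrix, $Y\succeq0$ and $Y\succ0$ mean positive semidefinite and positive definite. The dual of a convex cone $K\subseteq R^n$ is
$$K^*=\{c\in R^n:\ \langle p,c\rangle\ge0\ \ \forall p\in K\}.$$
The cone is *pointed* if $K\cap(-K)=\{0\}$. Its relative interior $\operatorname{rint}K$ is its interior in $\operatorname{span}K$.

## 2 Representation theorems

### 2.1 Sum of squares

Fix real functions $\mathcal S=\{u^{(1)},\dots,u^{(m)}\}$ on a set $\Delta$, possibly linearly dependent, and collect them in a vector $u(x)$. The functions $q(x)=\langle q,u(x)\rangle$, $q\in R^m$, form a space $\mathcal F(\mathcal S)$. For a fixed $N\ge m$ put
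$$K=\Big\{\sum_{i=1}^N q_i^2(x):\ q_i(x)\in\mathcal F(\mathcal S)\Big\}.$$

Let the components of $v(x)\in R^n$ be a basis of a space of functions containing the squared system $\mathcal S^2=\{u^{(i)}u^{(k)}\}$. We call $v(x)$ *minimal* if this space equals $\operatorname{span}\mathcal S^2$. We identify $p\in R^n$ with the function $p(x)=\langle p,v(x)\rangle$, so that $K\subseteq R^n$.

Expanding the products $u^{(i)}u^{(k)}$ in this basis defines a linear operator $\Lambda$ from $R^n$ to the symmetric $(m\times m)$-matrices such that
$$\Lambda(v(x))=u(x)u(x)^T,\qquad x\in\Delta. \tag{1}$$
Its adjoint is given by $\langle\Lambda^*(Y),c\rangle=\langle Y,\Lambda(c)\rangle$.

We need one textbook fact, Lagrange's completion of squares. We include its proof for completeness.

**Lemma 1** *Every $(m\times m)$-matrix $Y\succeq0$ can be written as $Y=\sum_{i=1}^m q_iq_i^T$. Such a sum is positive definite exactly when $q_1,\dots,q_m$ are linearly independent.*

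**Proof:**
If $Y\ne0$, take $z$ with $\langle Yz,z\rangle=1$ and put $q=Yz$. Then $Y-qq^T\succeq0$ by the Cauchy–Schwarz inequality for the form $\langle Y\cdot,\cdot\rangle$. The kernel of this matrix contains $\ker Y$ and the vector $z\notin\ker Y$. Hence at most $m$ such steps lead to the zero matrix, and we pad the sum with zero vectors. The second claim follows from $\langle Yh,h\rangle=\sum_i\langle q_i,h\rangle^2$. □

**Theorem 1** *1). The set $K$ is a closed, convex and pointed cone, and*
$$K=\{\Lambda^*(Y):\ Y\succeq0\}, \tag{2}$$
$$\operatorname{rint}K=\{\Lambda^*(Y):\ Y\succ0\}. \tag{3}$$

*2). The dual cone is $K^*=\{c\in R^n:\ \Lambda(c)\succeq0\}$, and it has non-empty interior.*

*3). For minimal $v(x)$, the cone $K$ has non-empty interior and $K^*$ is pointed.*

*4). Every $p\in K$ has the form $p(x)=\sum_{i=1}^m q_i^2(x)$ with $q_i\in R^m$. The vectors $q_1,\dots,q_m$ can be chosen linearly independent if and only if $p\in\operatorname{rint}K$.*

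If $\mathcal S$ is linearly independent, then independence of the vectors $q_i$ is the same as independence of the functions $q_i(x)$. In that case the statement is exactly Theorem 1 of [6].

**Proof:**
*(a) The Gram identity.* For $q\in R^m$ and $c\in R^n$ we have
$$\langle\Lambda^*(qq^T),c\rangle=\langle\Lambda(c)q,q\rangle. \tag{4}$$
Taking $c=v(x)$ and using (1), we see that $\Lambda^*(qq^T)$ is the function $q^2(x)$. So $\Lambda^*(\sum_i q_iq_i^T)$ is the function $\sum_i q_i^2(x)$. By Lemma 1 this gives (2), hence convexity, and the representation by $m$ squares. It also shows that the rest of Item 4 is a restatement of (3). Finally, $c\in K^*$ if and only if $c$ is non-negative on every single square. By (4), this means $\Lambda(c)\succeq0$.

*(b) A basis inside $K^*$.* The vectors $v(x)$ span $R^n$, since a vector orthogonal to all of them represents the zero function. Choose nodes $x_1,\dots,x_n\in\Delta$ such that $v(x_1),\dots,v(x_n)$ is a basis. Then every $p\in R^n$ is determined by its values at the nodes.

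Sums of squares are non-negative, so this basis lies in $K^*$. Its combinations with positive coefficients form a non-empty open subset of $K^*$. If $\pm p\in K$, then $p$ vanishes at the nodes, so $p=0$. Thus $K$ is pointed.

Now let $p_s=\sum_{i=1}^m q_{s,i}^2$ converge to $p$ as $s\to\infty$. Since
$$q_{s,i}^2(x_j)\le p_s(x_j), \tag{5}$$
the nodal values of the functions $q_{s,i}$ are bounded. Pass to a subsequence along which they all converge. The vectors of nodal values of functions from $\mathcal F(\mathcal S)$ form a linear subspace of $R^n$, so the limits are the nodal values of some $q_i(x)\in\mathcal F(\mathcal S)$. Then $p=\sum_i q_i^2$ at the nodes, and therefore everywhere. Thus $K$ is closed.

*(c) A basis inside $K$.* Choose a basis $r_1,\dots,r_d$ of $\operatorname{span}K$ among the elements of $K$, say $r_j=\Lambda^*(Y_j)$. If $Y\succ0$, then $Y+\sum_j t_jY_j\succ0$ for all $t$ near $0\in R^d$. For these $t$ we get $\Lambda^*(Y)+\sum_j t_jr_j\in K$, so $\Lambda^*(Y)\in\operatorname{rint}K$.

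Conversely, let $p\in\operatorname{rint}K$. Since $\Lambda^*(I_m)\in K$, for small $\varepsilon>0$ we have $p-\varepsilon\Lambda^*(I_m)=\Lambda^*(Z)$ with $Z\succeq0$. Then $p=\Lambda^*(Z+\varepsilon I_m)$, which proves (3).

If $v(x)$ is minimal, the identity $4ab=(a+b)^2-(a-b)^2$ for $a,b\in\mathcal S$ gives $\operatorname{span}K=R^n$. Hence $\operatorname{int}K\neq\emptyset$ by (3). Moreover, if $\pm c\in K^*$, then $c$ is orthogonal to $K$, so $c=0$. □

### 2.2 Sum of weighted squares

Take systems $\mathcal S_k$ of $m_k$ real functions, collected in vectors $u_k(x)$, and weights $g_k(x)\ge0$ on $\Delta$, $k=1,\dots,l$. For $N\ge\max_k m_k$ put
$$K_g=\Big\{\sum_{k=1}^l g_k(x)\sum_{i=1}^N q_{ik}^2(x):\ q_{ik}(x)\in\mathcal F(\mathcal S_k)\Big\}.$$
Let $v(x)\in R^n$ be a basis of a space containing all entries of the matrices $g_ku_ku_k^T$. It is *minimal* if these entries span that space. Define $\Lambda_k$ by $\Lambda_k(v(x))=g_k(x)u_k(x)u_k(x)^T$.

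As in [6], we absorb the weights by passing to the systems $\sqrt{g_k}\,\mathcal S_k$. The preprint asserts that this preserves linear independence. For weights with zeros this can fail.

**Example 1** Let $\Delta=\{0,1\}$, $\mathcal S=\{1,x\}$ and $g(x)=x$. Both weighted functions equal $x$. With $v(x)=x$ we obtain
$$\Lambda(c)=c\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \Lambda^*\begin{pmatrix}1&-1\\-1&1\end{pmatrix}=0.$$
Thus no matrix $\Lambda(c)$ is positive definite, and the positive semidefinite Gram matrices of each element of the cone form an unbounded set. □

Our proof is not affected by this. The next statement contains Theorem 3 of [6].

**Theorem 2** *1). The set $K_g$ is a closed, convex and pointed cone, and*
$$K_g=\Big\{\sum_{k=1}^l\Lambda_k^*(Y_k):\ Y_1,\dots,Y_l\succeq0\Big\}.$$
*Requiring all $Y_k\succ0$ gives its relative interior.*

*2). The dual cone is $K_g^*=\{c:\ \Lambda_k(c)\succeq0,\ k=1,\dots,l\}$, and it has non-empty interior.*

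*3). For minimal $v(x)$, the cone $K_g$ has non-empty interior and $K_g^*$ is pointed.*

**Proof:**
The set $K_g$ is the sum of the cones of Theorem 1 for the systems $\sqrt{g_k}\,\mathcal S_k$, so its dual is the intersection of their duals. This gives the formulas for $K_g$ and $K_g^*$.

Step (b) uses only that each element of the cone is a sum of a fixed number of squares, the $i$th function being taken from a fixed linear space. This holds here with $m_1+\dots+m_l$ squares. Step (c) applies to block-diagonal matrices $Y=\operatorname{diag}(Y_1,\dots,Y_l)$ and the operator $Y\mapsto\sum_k\Lambda_k^*(Y_k)$, with $a$ and $b$ taken from the same system $\sqrt{g_k}\,\mathcal S_k$. □

### 2.3 Functional systems with complex values

Let $w:\Delta\to C^m$, and write $\#$ for conjugate transposition. For $q\in C^m$ put $q(x)=q^\#w(x)$. Let $K$ consist of the sums $\sum_{i=1}^N|q_i(x)|^2$, where $N\ge m$.

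Let the components of $v(x)\in R^n$ be a basis of a real space containing the real and imaginary parts of all entries of $w(x)w(x)^\#$. It is *minimal* if these parts span that space. The equation $\Lambda(v(x))=w(x)w(x)^\#$ defines a real-linear operator into the Hermitian matrices, on which we use the inner product $\operatorname{tr}(XY)$. This is the setting of Theorem 5 of [6] in real coordinates, with the explicit assumption that a function determines its coefficient vector.

**Theorem 3** *In this setting all four items of Theorem 1 hold, with Hermitian matrices $Y$, vectors $q_i\in C^m$, and $|q_i(x)|^2$ in place of $q_i^2(x)$.*

**Proof:**
In Lemma 1 and in step (a), replace transposition by $\#$ and use the Hermitian inner product on $C^m$. Identity (4) becomes $\langle\Lambda^*(qq^\#),c\rangle=q^\#\Lambda(c)q$. In step (b), the nodal values of the $q_{s,i}$ lie in a subspace of $C^n$ and satisfy $|q_{s,i}(x_j)|^2\le p_s(x_j)$. In step (c), apply the identity $4\operatorname{Re}(a\bar b)=|a+b|^2-|a-b|^2$ to the pairs $(a,b)$ and $(a,\sqrt{-1}\,b)$. It puts both $\operatorname{Re}(a\bar b)$ and $\operatorname{Im}(a\bar b)$ in $\operatorname{span}K$. Nothing else changes. □

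## 3 Discussion

### 3.1 Comparison with earlier proofs

The table shows what replaces the earlier tools.

| Statement | Earlier argument | Argument above |
|---|---|---|
| $K$ is closed | The normalized squares have a compact convex hull missing the origin, and the cone over such a set is closed [1] | Inequality (5) at the nodes |
| $\operatorname{int}K^*\ne\emptyset$ | The dual of a closed pointed convex cone has an interior point [6] | The same nodes give a basis inside $K^*$ |
| Formula (3) | Separation [3], or the theorem on linear images of relative interiors [10] | Perturbation of $Y$, and a shift by $\varepsilon I_m$ |
| Item 3 | Elimination of a component of $v(x)$, followed by conic duality [6] | A product is a difference of squares |
| Formula for $K^*$ | Self-duality of the semidefinite cone [6] | Testing single squares, as in [1] |

The trace argument mentioned in the introduction also avoids separation, so it deserves a separate comparison. It first constructs $c_0$ with $\Lambda(c_0)\succ0$, by integration or by summation over points. It then uses the bound
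$$\langle\Lambda^*(Y),c_0\rangle\ge\lambda_{\min}(\Lambda(c_0))\operatorname{tr}Y,\qquad Y\succeq0,$$
and the compactness of the set of positive semidefinite matrices with trace at most a given constant. In step (b), these three ingredients are replaced by the scalar inequality (5), and no matrix appears. Example 1 shows that the two arguments really differ: there such a $c_0$ does not exist, while step (b) applies unchanged.

### 3.2 The remaining ingredients

Lemma 1 is the only auxiliary statement in the proof, and every proof of the theorem must yield its factorization. Indeed, for $\Delta=R^m$ and $u(x)=x$, formula (2) and Item 4 say that each positive semidefinite quadratic form is a sum of $m$ squares of linear forms.

Linear independence of $\mathcal S$ does matter for the barrier $-\ln\det\Lambda(c)$ used in [6], which is nowhere finite in Example 1. Under that assumption the nodes of step (b) supply a point of its domain. For $c_0=\sum_j v(x_j)$ we have
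$$\langle\Lambda(c_0)q,q\rangle=\sum_{j=1}^n q^2(x_j).$$
If this sum is zero, then $q^2$ vanishes at the nodes, hence on all of $\Delta$, and so $q=0$. Thus $\Lambda(c_0)\succ0$.
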